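# MULTIVARIATE TAIL ESTIMATION IN GROWING DIMENSION: A SHARP LIMIT FOR THE MINIMUM RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Samorodnitsky select the tail part of a $d$-dimensional sample by running a sequential exponentiality test, with boundary $\omega\sqrt{\lambda_n}$, on every margin and taking the earliest rejection. We ask how many margins this rule can handle. Assume continuous margins, uniform regular variation, and that the selected fraction of the sample tends to zero. We prove that the tail measures of all subvectors of a fixed size are estimated with uniformly vanishing error if $\log d\le(1+o(1))\sqrt{2\omega}\,\lambda_n^{1/4}$. The bound is sharp, constant included: beyond it, uniform consistency fails for independent copies of any regularly varying pair with tail dependence coefficient in $(0,1)$. For independent margins satisfying a second order condition, we find the size of the selected sample in every regime of growth of $d$, with an explicit limit law at the critical dimension. Under the same second order condition, and without independence, replacing the minimum by a quantile extends consistency to $\log d=o(\lambda_n)$.

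*Mathematics Subject Classification.* Primary 62G32, 60G70; secondary 60F10.

*Key words and phrases.* Tail measure, threshold selection, high dimension, Greenwood's statistic, large deviations.

## 1. Introduction

A study of systemic risk rarely concerns a single pair of institutions. One estimates the dependence of extreme losses for all pairs, or all small groups, in a large system, and then looks for the strongest links. The estimates must therefore be accurate simultaneously. Each of them depends on the number $k$ of observations regarded as extreme.

Nguyen and Samorodnitsky (2013) choose $k$ from the data. They apply the sequential test of Nguyen and Samorodnitsky (2012) to each of the $d$ margins and let $N_n$ be the smallest of the $d$ rejection times. For fixed $d$ they prove consistency of the resulting rank estimator of the tail measure, and they apply it to CoVaR with $d=4$. Every additional margin, however, is another opportunity for an early false rejection. How large can $d$ be?

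There is a natural guess. Each rejection time, divided by the tuning parameter $\lambda_n$, converges to the exit time of a Brownian motion from $(-\omega,\omega)$. This suggests $N_n\approx\omega^2\lambda_n/(2\log d)$ for independent margins. Simultaneous consistency requires $k\gg\log d$, so one expects the condition $\log d=o(\lambda_n^{1/2})$.

The guess is wrong. Under the assumptions of Theorem 2, the condition that guarantees uniform consistency regardless of the dependence structure is exactly
$$
\limsup_{n\to\infty}\frac{\log d}{\lambda_n^{1/4}}\le\sqrt{2\omega}.
$$
Past this point, a single unusually large observation in a single margin can stop the whole procedure. For independent margins satisfying a second order condition, $N_n$ falls from order $\lambda_n^{3/4}$ to order $\lambda_n^{1/4}$ as the ratio above crosses $\sqrt{2\omega}$. At the critical dimension it has order $\lambda_n^{1/2}$ and a nondegenerate limit law.

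Rank estimators of tail dependence in high dimension have been studied for deterministic $k$; see Goix et al. (2015) and Bücher et al. (2026). Other data-driven choices of $k$ for multivariate tails appear in Stărică (1999), Wan and Davis (2019) and Bladt (2026), and Belzile and Davison (2026) survey threshold selection. We know of no earlier result that identifies the dimension at which such a rule fails.

The test statistic is a version of Greenwood's statistic. Its Brownian approximation along the thresholds was also studied by del Castillo et al. (2014). The principle that one large term drives the large deviations of such statistics is well known; see Nagaev (1969), Szavits-Nossan et al. (2014) and Brosset et al. (2022). Our estimates at a fixed $k$ apply this principle. We pass from a fixed $k$ to the rejection time by means of an exact Markov recursion for the statistic.

Section 2 contains the assumptions, and Section 3 treats deterministic ranges of $k$. The main results are in Section 4. Section 5 gives a modified rule. The proofs are in the appendices.

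## 2. Regular variation in growing dimension

For each $n$, let $Z_1,\dots,Z_n$ be i.i.d. copies of a random vector $Z$ in $(0,\infty)^d$, where $d=d_n\ge2$. The law of $Z$ may depend on $n$. Its marginal distribution functions $F_j$ are assumed continuous. Put $u_j=(1/(1-F_j))^{\leftarrow}$ and $U^{(j)}=1-F_j(Z^{(j)})$.

Throughout, $\omega>0$ is fixed, $\lambda_n\to\infty$ and $\lambda_n=o(n)$. We write $x\ll y$ for $x=o(y)$, and $\mathcal N$ denotes a standard normal variable.

Given tail indices $\alpha_j>0$, let
$$
\beta(t)=\sup_{n,j}\ \sup_{v\ge t}\ \sup_{1\le x\le e}\Big|\alpha_j\log\frac{u_j(vx)}{u_j(v)}-\log x\Big|.
$$
We use two conditions on the margins. The second implies the first.

**(R1)** $\beta(t)\to0$ as $t\to\infty$.

**(R2)** $\sqrt{\lambda_n}\,\beta\big(n/(K\lambda_n)\big)\to0$ for every $K>0$.

Condition (R1) is regular variation, uniformly over the margins. Condition (R2) is of second order. If $\beta(t)=O(t^\rho)$ with $\rho<0$, it follows from the restriction $\lambda_n=o(n^{2|\rho|/(1+2|\rho|)})$ of Nguyen and Samorodnitsky (2013). In particular, it then holds when $\lambda_n$ is a power of $\log n$.

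Fix an integer $d_0\ge2$. Below, $I$ ranges over the nonempty subsets of $\{1,\dots,d\}$ with at most $d_0$ elements. Joint regular variation is assumed in the following form.

**(D)** There are functions $R_I$ such that, for every $A>0$,
$$
\lim_{t\downarrow0}\ \sup_{n,I}\ \sup_{x\in[0,A]^I}\Big|t^{-1}P\big(U^{(j)}\le tx_j,\ j\in I\big)-R_I(x)\Big|=0 .
$$

The number $R_I(x)$ is the mass that the standardized tail measure gives to $\{y:y_j\ge1/x_j,\ j\in I\}$. These functions determine the tail measures of all subvectors of size at most $d_0$. They are 1-Lipschitz in each coordinate.

The following models will show that our bounds are sharp. In a *paired model*, $d$ is even and $Z$ consists of $d/2$ independent copies of one fixed pair. This pair has continuous regularly varying margins, satisfies (D), and has tail dependence coefficient
$$\chi=R_{\{1,2\}}(1,1)\in(0,1).$$
Every paired model satisfies (R1) and (D), with $R_I=0$ when $I$ meets two different pairs.

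## 3. Estimation of the tail measure

Let $r_i^{(j)}=\#\{l:Z_l^{(j)}\ge Z_i^{(j)}\}$. The rank estimator is
$$
\widehat R_{I,k}(x)=\frac1k\,\#\{i:\ r_i^{(j)}\le kx_j\ \text{ for all } j\in I\}.
$$
Fix $A\ge1$ and measure its error by
$$
\Delta_n(k)=\max_I\ \sup_{x\in[0,A]^I}\big|\widehat R_{I,k}(x)-R_I(x)\big| .
$$
We call a choice of $k$ *uniformly consistent* if this error tends to zero in probability.

The next result shows that $k$ has to be compared with $\log d$. Part (a) is a routine concentration bound in the spirit of Goix et al. (2015). We need both parts simultaneously in $k$, because our $k$ will be random.

**Proposition 1.** *Let $k_n\le m_n$ be deterministic, with $k_n\to\infty$ and $m_n=o(n)$.*

(a) *If (D) holds and $k_n\gg\log d$, then $\max_{k_n\le k\le m_n}\Delta_n(k)\to0$ in probability.*

(b) *In a paired model with $m_n=O(\log d)$, there is $\varepsilon>0$ such that $P\big(\min_{k_n\le k\le m_n}\Delta_n(k)>\varepsilon\big)\to1$.*

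*Proof.* See Appendix A.

## 4. The choice of $k$

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of the $j$th margin, and put $Y_{i,k}=\log(X_{n-i+1,n}/X_{n-k,n})$ for $1\le i\le k<n$. The statistic of Nguyen and Samorodnitsky is $Q_{k,n}=T_k/\sqrt k$, where
$$
T_k=\frac{k^2}{2}\,\frac{\sum_{i\le k}Y_{i,k}^2}{\big(\sum_{i\le k}Y_{i,k}\big)^2}-k. \tag{4.1}
$$
Exponentiality is rejected when $|Q_{k,n}|\ge\omega\sqrt{\lambda_n/k}$. As in their examples, we use the same tuning for all margins. Set
$$
b=b_n=\sqrt{2\omega}\,\lambda_n^{1/4}.
$$
The marginal rejection times and the minimum rule are then
$$
N_n^{(j)}=\min\{k<n:\ |T_k|\ge b^2/2\},\qquad N_n=\min_{j\le d}N_n^{(j)},
$$
with $\min\emptyset=n$. Since $-k/2\le T_k\le k^2/2-k$, we have $N_n>b$ for large $n$.

**Theorem 2.**

(a) *Assume (R1) and (D), and that $N_n/n\to0$ in probability. If*
$$
\limsup_{n\to\infty}\ \frac{\log d}{b}\le1, \tag{4.2}
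$$
*then $\Delta_n(N_n)\to0$ in probability. The assumption on $N_n/n$ is automatic under (R2).*

(b) *In every paired model for which (4.2) fails, there is $\varepsilon>0$ such that $\limsup_nP(\Delta_n(N_n)>\varepsilon)=1$.*

*Proof.* See Appendix C.

The assumption on $N_n/n$ also holds if a single margin has a fixed law satisfying the hypotheses of Theorem 1 in Nguyen and Samorodnitsky (2012). That theorem gives $N_n^{(j)}=O_P(\lambda_n)$ for the margin in question.

The failure in (b) concerns the simultaneous error. Under (D) and $N_n/n\to0$, any one prescribed subvector is estimated consistently in every dimension, by Proposition 1(a) and the bound $N_n>b$.

For the recommended tuning, Theorem 2 reads as follows.

**Corollary 3.** *Let $\lambda_n=(\log n)^2$. Under (R2) and (D), the minimum rule is uniformly consistent if $d\le\exp\{(1+o(1))\sqrt{2\omega\log n}\}$. It is not uniformly consistent in any paired model with $d\ge n^\theta$, however small $\theta>0$ is.*

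The proof of Theorem 2 rests on the probability of an early rejection in one margin,
$$p_j(m)=P(N_n^{(j)}\le m).$$
To describe it, define
$$
J(\kappa)=-\kappa\log(1-1/\kappa),\qquad
\Gamma_m(x)=\min_{0\le v\le1}\Big\{v\sqrt{2x}+(1-v^2)^2\frac{x^2}{2m}\Big\}.
$$
The function $J$ decreases continuously and strictly from $\infty$ to $1$ on $(1,\infty)$.

**Theorem 4.** *Let $m=m_n$ be integers. Assume (R1) in (a), and (R2) in (b)–(d). The following hold uniformly in $j$.*

(a) *If $m/b\to\kappa\in(1,\infty)$, then $-\log p_j(m)\sim bJ(\kappa)$.*

(b) *If $b\ll m\ll b^3$ and $t=m/b^2$, then*
$$
p_j(m)=2m\exp\Big\{-b-2+\tfrac12\big(t-t^{-1}\big)+o\big(t+t^{-1}\big)\Big\}.
$$

(c) *If $b^3=O(m)$ and $m\ll b^4$, then $-\log p_j(m)\sim\Gamma_m(b^2/2)$.*

(d) *If $m/b^4\to v\in(0,\infty)$, then $\pi(v)-o(1)\le p_j(m)\le72\pi(v)+o(1)$, where $\pi(v)=P(2\sqrt v\,|\mathcal N|\ge1)$.*

*Proof.* See Appendix B.

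By (b), $p_j(m)=e^{-(1+o(1))b}$ throughout the range $b\ll m\ll b^3$. This explains why $N_n$ collapses so abruptly near $\log d=b$.

We can describe the collapse completely for independent margins. Put
$$
c_n=\frac{\log d}{b},\qquad s_n=\log(2b^2d)-b-2,\qquad g(c)=\min_{0\le x<c}\frac{(1-x^2)^2}{1-x/c}\quad(0<c<1),
$$
and $g(0)=1$. We write $\sim_P$ when a ratio tends to 1 in probability.

**Theorem 5.** *Assume (R2), that the coordinates of $Z$ are independent, and that $d\to\infty$.*

(i) *If $c_n\to c\in[0,1)$, then $N_n\sim_P g(c)\,\omega^2\lambda_n/(2\log d)$. Moreover, $g(c)=1$ if and only if $c\le\sqrt{27/32}$.*

(ii) *If $c_n\to1$ and $s_n\to-\infty$, then $N_n\sim_P2|s_n|b^2$.*

(iii) *If $s_n\to s\in\mathbb R$, then*
$$
P(N_n>tb^2)\to\exp\big\{-t\,e^{\,s+(t-1/t)/2}\big\},\qquad t>0 .
$$

(iv) *If $c_n\to1$ and $s_n\to\infty$, then $N_n\sim_Pb^2/(2s_n)$.*

(v) *If $c_n\to c\in(1,\infty]$, then $N_n\sim_PJ^{-1}(c)\,b$, where $J^{-1}(\infty)=1$.*

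*Proof.* See Appendix C.

Every sequence $d_n\to\infty$ has a subsequence in one of these cases. The Brownian guess for $N_n$ is thus correct up to $c=\sqrt{27/32}\approx0.92$. It is off by a constant factor between this value and 1, and has the wrong order from $c=1$ on.

## 5. Replacing the minimum by a quantile

The loss is due to the way the marginal tests are combined. Fix $q\in(0,1)$ and let $N_n^{[q]}$ be the $\lceil qd\rceil$th smallest of $N_n^{(1)},\dots,N_n^{(d)}$. A small $q$ still gives a cautious choice of the tail region.

**Theorem 6.** *Assume (R2) and (D). For any sequence $d_n$, both $N_n^{[q]}/\lambda_n$ and its reciprocal are tight. If $\log d=o(\lambda_n)$, then $N_n^{[q]}$ is uniformly consistent. In a paired model satisfying (R2), this condition on $d$ is also necessary.*

*Proof.* See Appendix C.

By Proposition 1, this is the same range of dimensions as for the deterministic choice $k=\lfloor\lambda_n\rfloor$.

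**Example 5.1.** Take a paired model with Pareto margins, so that $\beta(t)=0$, and let $d\sim n^\theta$ with $\theta>0$. With $\lambda_n=(\log n)^2$, the quantile rule is uniformly consistent and the minimum rule is not. The minimum rule also fails for $\lambda_n=(\log n)^3$, which the Brownian guess would allow. With $\lambda_n=(\log n)^4$, it is uniformly consistent if and only if $\theta\le\sqrt{2\omega}$.

## Appendix A. Proof of Proposition 1

(a) Fix $\delta\in(0,1/2)$, and let
$$M_{I,k}(x)=\#\{i:U_i^{(j)}\le kx_j/n,\ j\in I\}.$$
Consider points $x$ with coordinates in the grid $\delta\mathbb Z\cap[0,A+1]$. Each $M_{I,k}(x)$ is binomial with mean at most $(A+1)k$. By Bernstein's inequality, it differs from its mean by more than $\delta k$ with probability at most $2e^{-ck}$, where $c=c(\delta,A)>0$. The probability that this happens for some $I$, some grid point and some $k\in[k_n,m_n]$ is $O(d^{d_0}e^{-ck_n})\to0$. We work outside this event.

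For $x\in[0,A]^I$, round $x_j+\delta$ up to a grid point $x_j^+$, and round $(x_j-\delta)_+$ down to a grid point $x_j^-$. The bounds for singletons give
$$M_{\{j\},k}(x_j^-)\le kx_j\le M_{\{j\},k}(x_j^+).$$
Consequently
$$
M_{I,k}(x^-)\le k\widehat R_{I,k}(x)\le M_{I,k}(x^+).
$$
Condition (D) and the Lipschitz property now give $\Delta_n(k)\le(1+2d_0)\delta+o(1)$, uniformly in $k\in[k_n,m_n]$. Since $\delta$ is arbitrary, (a) follows.

(b) Let $m_n\le K\log d$; in particular, $d\to\infty$. For one pair, count the observations for which both, only the first, and only the second of $U^{(1)},U^{(2)}$ are at most $k/n$. The three cell probabilities are $(k/n)(\chi+o(1))$ and, twice, $(k/n)(1-\chi+o(1))$.

Let $\chi'=\chi+2\varepsilon<1$ and $l=\lceil\chi'k\rceil$. If the counts are $(l,k-l,k-l)$, then each coordinate has exactly $k$ values below $k/n$. Hence $\widehat R_{\{1,2\},k}(1,1)=l/k\ge\chi'$.

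By Stirling's formula, these counts have probability $\exp\{-k(h+o(1))\}$, uniformly in $k\in[k_n,m_n]$, where
$$
h=\phi(\chi',\chi)+2\phi(1-\chi',1-\chi),\qquad\phi(u,v)=u\log(u/v)-u+v .
$$
Choose $\varepsilon$ so small that $h<1/(2K)$. The probability is then at least $d^{-1/2}$ for large $n$. The $d/2$ pairs are independent, so
$$
P\Big(\min_{k_n\le k\le m_n}\Delta_n(k)\le\varepsilon\Big)\le K(\log d)\,e^{-\sqrt d/2}\to0.\qquad\square
$$

## Appendix B. Proof of Theorem 4

Until Section B.4 the margin is standard Pareto and $b\to\infty$ is an arbitrary sequence. Inequalities are asserted for large $n$. Put
$$
\tau_\pm=\min\{k:\ \pm T_k\ge b^2/2\},\qquad\tau=\tau(b)=\tau_+\wedge\tau_- .
$$

### B.1. The statistic at a fixed time

For fixed $m$, the $Y_{i,m}$ are distributed as the order statistics of i.i.d. standard exponential variables $E_1,\dots,E_m$. Let $H$ be their mean and $y_i=E_i/H$. The vector $(y_i/m)$ is uniform on the simplex and independent of $H$. We have
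$$
T_m=\tfrac12\sum_iy_i^2-m,\qquad P(y_1\ge y)=(1-y/m)^{m-1}\quad(0\le y\le m). \tag{B.1}
$$

Let $\psi(y)=y^2/2-2y+1$. Then $\psi\ge-1$, and $\psi(E_1)$ has mean 0 and variance 1. Direct expansion gives
$$
\Sigma_m:=\sum_{i\le m}\psi(E_i)=H^2T_m+m(H-1)^2 . \tag{B.2}
$$
In particular, $T_m/\sqrt m\Rightarrow\mathcal N$.

We use one external large deviation result. Suppose that i.i.d. summands are centered, have variance 1 and a finite third absolute moment, and have a right tail whose logarithm at $x$ is asymptotic to $-\sqrt{2x}$. The variables $\psi(E_i)$ satisfy these conditions. Theorems 1 and 3 of Brosset et al. (2022) then give
$$
-\log P(\Sigma_m\ge x)\sim\Gamma_m(x)\qquad\text{if }\ \sqrt m\ll x=O(m^{2/3}). \tag{B.3}
$$
They treat $x\ll m^{2/3}$ and $x=Cm^{2/3}$; the form above follows by monotonicity and passage to subsequences. In this range,
$$\Gamma_m(x)\to\infty,\qquad \Gamma_m(x)\le\min\{\sqrt{2x},\,x^2/(2m)\},\qquad \Gamma_m((1+\delta)x)\le(1+\delta)^2\Gamma_m(x).$$

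**Lemma B.1.** *Let $m\to\infty$.*

(i) *Relation (B.3) holds with $T_m$ in place of $\Sigma_m$.*

(ii) *If $x\to\infty$, then $P(T_m\le-x)\le2\exp\{-(1+o(1))x^2/(2m+x)\}$.*

(iii) *For $\theta\in\{1,3\}$, uniformly in real $x$,*
$$
P\big(T_m\ge x,\ \max_iy_i\le0.6b\big)\le3\exp\Big\{-\frac{\theta x}b+(1+o(1))\frac{\theta^2m}{2b^2}\Big\}.
$$

*Proof.* (i) By (B.2) and independence, $P(T_m\ge x)P(H\ge1)\le P(\Sigma_m\ge x)$, and $P(H\ge1)\to1/2$.

Conversely, fix $\delta>0$. Since $x=o(m)$, the event $m(H-1)^2\le\delta x$ forces $H^2\le1+\delta$. Its complement has probability at most $2e^{-\delta x/3}$, by Bernstein's inequality. Thus
$$P(T_m\ge x)\ge P(\Sigma_m\ge(1+2\delta)x)-2e^{-\delta x/3}.$$
The last term is negligible because $\Gamma_m(x)\le\sqrt{2x}$. Let $\delta\downarrow0$.

(ii) The event $|H-1|\le2/\sqrt m$ has probability at least $3/4$ and is independent of $T_m$. On it, $T_m\le-x$ implies $\Sigma_m\le-(1+o(1))x$. Apply Bernstein's inequality to the variables $-\psi(E_i)\le1$.

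(iii) We may assume $x\ge0$. The event $1\le H\le1.1$ has probability at least $1/3$ and is independent of $(y_i)$. On it, the event in (iii) implies $\Sigma_m\ge x$ and $\max E_i\le0.66b$.

For $0\le y\le0.66b$ we have $\theta\psi(y)_+/b\le0.99y+3/b$. Also $\mathbb E[\psi(E_1);E_1\le0.66b]\le0$. The inequality $e^u\le1+u+\frac12u^2e^{u_+}$ and dominated convergence therefore give
$$
\mathbb E\big[e^{\theta\psi(E_1)/b};\,E_1\le0.66b\big]\le1+(1+o(1))\frac{\theta^2}{2b^2}.
$$
The exponential Markov inequality completes the proof. $\square$

**Lemma B.2.** *If $b\ll m\ll b^3$ and $t=m/b^2$, then*
$$
P(T_m\ge b^2/2)=m\exp\Big\{-b-2+\tfrac12(t-t^{-1})+o(t+t^{-1})\Big\}.
$$

*Proof.* Note that $t+t^{-1}=o(b)$. For $i\ge2$ put $y_i'=y_i(m-1)/(m-y_1)$. These are normalized exponential variables from a sample of size $m-1$, and they are independent of $y_1$. Let $T'$ be their statistic and $B'=\{\max y_i'\le0.6b\}$. From (B.1),
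$$
T_m=\psi(y_1)+\frac{(y_1-1)^2}{m-1}+\Big(\frac{m-y_1}{m-1}\Big)^2T'. \tag{B.4}
$$

Let $\mathcal A_1=\{T_m\ge b^2/2,\ 0.6b<y_1\le2b\}\cap B'$, and define $\mathcal A_2,\dots,\mathcal A_m$ by symmetry. These events are disjoint, because on $\mathcal A_1$ we have $y_i\le y_i'\le0.6b$ for $i\ge2$. By Lemma B.1(iii) with $\theta=3$ and by (B.1), the rest of the event $\{T_m\ge b^2/2\}$ has probability at most
$$
3e^{-3b/2+5t}+mP(y_1>2b)+mP(y_1>0.6b)\,(1-P(B'))=O(e^{-1.1b}).
$$
This is negligible, so it remains to evaluate $mP(\mathcal A_1)$.

Write $y_1=b+2-z$, where $2-b\le z<0.4b+2$. By (B.4), $T_m\ge b^2/2$ is equivalent to $T'/b\ge x(z)$, where, uniformly in $z$,
$$
x(z)=(1+o(1))\Big(z-\frac{z^2}{2b}\Big)+o(1).
$$
In particular, $x(z)\ge\frac34z-1$ for $z\ge0$.

The density $f(y)=(1-1/m)(1-y/m)^{m-2}$ of $y_1$ satisfies $(\log f)'=-1+o(1)$ uniformly on $[0,2b]$, and
$$
\log f(b+2)=-b-2-\frac{1+o(1)}{2t}+o(1).
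$$
Hence $P(\mathcal A_1)=f(b+2)\,\mathcal I$, where
$$
\mathcal I=\int_{2-b}^{0.4b+2}e^{(1+o(1))z}\,P\big(T'/b\ge x(z),\,B'\big)\,dz .
$$
It suffices to show that $\log\mathcal I=t/2+o(1+t)$. Passing to subsequences, we may assume $t\to t_0\in[0,\infty]$. The integrand is at most $e^{z/2}$ for $z\le0$. For $z\ge0$ it is at most $Ce^{5t-z}$, by Lemma B.1(iii) with $\theta=3$.

Suppose $t_0<\infty$. Then $T'/b\Rightarrow\sqrt{t_0}\,\mathcal N$ and $P(B')\to1$. By dominated convergence,
$$
\mathcal I\to\int_{\mathbb R}e^zP(\sqrt{t_0}\,\mathcal N\ge z)\,dz=e^{t_0/2}.
$$

Suppose $t_0=\infty$. The range outside $[0,10t]$ contributes $O(1)$. On $[0,10t]$ we have $x(z)=z+o(t)$, so Lemma B.1(iii) with $\theta=1$ bounds the integrand by $e^{t/2+o(t)}$. For the lower bound take $z\in[t,t+1]$. Then $bx(z)\sim m/b$, and $\sqrt m\ll m/b\ll m^{2/3}$. Lemma B.1(i) gives $P(T'/b\ge x(z))\ge e^{-t/2-o(t)}$, while $1-P(B')\le e^{-b/2}$ is negligible. Thus $\mathcal I=e^{t/2+o(t)}$. $\square$

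### B.2. The statistic as a Markov chain

By Rényi's representation we may write $Y_{i,k}=\sum_{l=i}^k\xi_l/l$, jointly in $i$ and $k$, with i.i.d. standard exponential $\xi_l$. Let
$$S_k=\sum_{l\le k}\xi_l=\sum_{i\le k}Y_{i,k},\qquad H_k=S_k/k,\qquad V_k=\sum_{i\le k}Y_{i,k}^2.$$
Then $V_{k+1}=V_k+(S_{k+1}^2-S_k^2)/(k+1)$. Put
$$W_k=2T_k+k=(V_k-S_k^2/k)/H_k^2\ge0.$$
Summing the recursion gives, for $k\le m$,
$$
W_m=\Big(\frac{H_k}{H_m}\Big)^2W_k+\sum_{l=k}^{m-1}\frac l{l+1}\Big(\frac{H_l}{H_m}\Big)^2,\qquad W_1=0 . \tag{B.5}
$$
The ratios $S_i/S_{i+1}$ are independent Beta$(i,1)$ variables. Hence the variables $\eta_i=i\log(S_{i+1}/S_i)$ are i.i.d. standard exponential. By (B.5), $(T_k)$ is a Markov chain with respect to $\mathcal F_k=\sigma(\eta_i:i<k)$.

**Lemma B.3.** *For $2\le k\le m$,*
$$
T_m-T_k=\sum_{i=k}^{m-1}w_i(1-\eta_i)+\mathcal R,\qquad w_i=1+\frac{2T_k+1}i, \tag{B.6}
$$
*where $\mathbb E(|\mathcal R|\mid\mathcal F_k)\le3(W_k/k+\log m)$. Furthermore, there is an absolute constant $C_0$ such that, for $m\le b^5$,*
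$$
P(\tau_\pm\le m)\le72\,P\big(\pm T_m\ge b^2/2-C_0b\big). \tag{B.7}
$$

*Proof.* Let $\Lambda_l=\sum_{i=l}^{m-1}(1-\eta_i)/i$. Then $\log(H_l/H_m)=\Lambda_l-\delta_l$, where
$$0\le\delta_l=\sum_{i=l}^{m-1}\Big(\frac1i-\log\Big(1+\frac1i\Big)\Big)\le\frac1l.$$
Since $S_l/S_m$ is Beta$(l,m-l)$ for $l<m$, we have $\mathbb E(H_l/H_m)^2\le1+1/l$.

Write $(H_l/H_m)^2=1+2\Lambda_l+\rho_l$. The variable $\rho_l+2\delta_l$ is nonnegative, because $e^u\ge1+u$, and its mean is at most $3/l$. Therefore $\mathbb E|\rho_l|\le5/l$. Substitution in (B.5) gives (B.6), with
$$
2\mathcal R=W_k\rho_k+\sum_{l=k}^{m-1}\Big(\rho_l-\frac{(H_l/H_m)^2}{l+1}\Big).
$$
Apart from $W_k$, all the variables here are independent of $\mathcal F_k$. This proves the bound on $\mathcal R$.

On $\{\tau_-=k\}$ we have $W_k\le k$. On $\{\tau_+=k\}$, one step of (B.5) and the bound $H_{k-1}/H_k\le k/(k-1)$ give
$$
b^2+k\le W_k\le(1+3/k)(b^2+k). \tag{B.8}
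$$
In both cases $k>b$, so $\mathbb E(|\mathcal R|\mid\mathcal F_k)\le Cb$ with $C$ absolute.

Given $\mathcal F_k$, the sum $X$ in (B.6) is centered, with some variance $\sigma^2$ and fourth moment at most $9\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/3$, hence $\mathbb EX_+=\mathbb EX_-\ge\sigma/6$. By the Cauchy–Schwarz inequality, each of the events $X\ge0$ and $X\le0$ has conditional probability at least $1/36$. The event $|\mathcal R|>72Cb$ has conditional probability at most $1/72$.

So on $\{\tau_\pm=k\}$, the event $\pm T_m\ge b^2/2-72Cb$ has conditional probability at least $1/72$. Summing over $k\le m$ proves (B.7). $\square$

### B.3. Theorem 4 for a Pareto margin

(a) If $y_1\ge\sqrt{b^2+2m}$, then $T_m\ge b^2/2$. By (B.1), this gives $P(\tau\le m)\ge e^{-(1+o(1))bJ(\kappa)}$.

For the upper bound, note that $\tau_->m$, since $m<b^2$. A rejection at a time $k\in(b,m]$ therefore requires $\sum y_i^2\ge b^2$, where the $y_i$ now refer to a sample of size $k$.

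Fix $\delta\in(0,1)$ and an integer $\ell>(2\kappa/\delta)^2$. Let $\sigma$ be the sum of the $\ell$ largest $y_i$. The others are at most $k/\ell$, so $\sum y_i^2\le\sigma^2+k^2/\ell$. A rejection thus forces $\sigma\ge b-m/\sqrt\ell\ge(1-\delta)b$.

The sum of $\ell$ prescribed variables $y_i/k$ is distributed as the $\ell$th smallest of $k-1$ independent uniform variables. It exceeds $x$ with probability at most $\binom{k-1}{\ell-1}(1-x)^{k-\ell}$. Taking a union over the $\ell$-subsets,
$$
P(T_k\ge b^2/2)\le k^{2\ell}\Big(1-\frac{(1-\delta)b}k\Big)^{k-\ell}\le\frac{m^{2\ell}}{\delta^\ell}\Big(1-\frac{(1-\delta)b}m\Big)^m .
$$
Sum over $k$, take logarithms, and let $n\to\infty$ and then $\delta\downarrow0$.

(b) By (B.7) and Lemma B.1(ii), $P(\tau_-\le m)=O(e^{-2b})$, which is negligible. Next, $b^2/2-C_0b=b'^2/2$ with $b'=b-C_0+o(1)$. So (B.7) and Lemma B.2 give
$$
P(T_m\ge b^2/2)\le P(\tau_+\le m)\le72\,e^{C_0+o(t+1/t)}P(T_m\ge b^2/2). \tag{B.9}
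$$
This proves (b) when $t\to0$ or $t\to\infty$, since constant factors are then absorbed in the error term. By passing to subsequences, it remains to prove that
$$
L_n(t):=b^{-2}e^{b+2}P(\tau_+\le tb^2)\to2\Psi(t),\qquad\Psi(t)=te^{(t-1/t)/2},
$$
locally uniformly on $(0,\infty)$. We use a reflection argument.

By (B.9) and Helly's theorem, every subsequence has a further subsequence along which $L_n$ converges to a nondecreasing function $L\le C\Psi$ at its continuity points. In particular, $L(0+)=0$.

Take continuity points $t_1<t_2<t$, and let $m=\lfloor tb^2\rfloor$. Consider the event $\{\tau_+=k\}$ with $t_1b^2<k\le t_2b^2$. By (B.8), the overshoot $T_k-b^2/2$ is bounded on this event. The weights in (B.6) lie between 1 and a constant, their number has exact order $b^2$, and $\mathbb E(|\mathcal R|\mid\mathcal F_k)=O(\log b)$. The Berry–Esseen theorem therefore gives
$$
P(T_m\ge b^2/2\mid\mathcal F_k)\to\tfrac12,
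$$
uniformly on these events.

Decompose $\{T_m\ge b^2/2\}$ according to the value of $\tau_+$, and apply Lemma B.2. In the limit,
$$
\Big|\Psi(t)-\tfrac12\big(L(t_2)-L(t_1)\big)\Big|\le L(t_1)+L(t)-L(t_2).
$$
Letting $t_1\downarrow0$ and $t_2\uparrow t$ yields $L(t)=2\Psi(t)$. Since the $L_n$ are monotone and $\Psi$ is continuous, the convergence is locally uniform.

(c) Use $P(\tau\le m)\ge P(T_m\ge b^2/2)$ and (B.7), together with parts (i) and (ii) of Lemma B.1. Exits through the lower boundary contribute at most $144\exp\{-(1+o(1))b^4/(8m)\}$. This does not change the exponent, because $\Gamma_m(b^2/2)\le b^4/(8m)$.

(d) Use $P(\tau\le m)\ge P(|T_m|\ge b^2/2)$, (B.7), and $T_m/\sqrt m\Rightarrow\mathcal N$.

### B.4. General margins

Almost surely $Z_i^{(j)}=u_j(X_i^\circ)$, where $X_i^\circ=1/U_i^{(j)}$ is a standard Pareto sample. We mark its statistics with a circle. In all four parts of the theorem, $b<m=O(\lambda_n)$.

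For $K>e$, consider the event
$$
\Omega_n=\Big\{X^\circ_{n-m,n}\ge\frac n{Km},\quad H_k^\circ\ge\frac1K\ \text{ for all } b<k\le m\Big\}.
$$
The binomial Chernoff bound and the inequality $P(S_k\le x)\le x^k/k!$ give
$$P(\Omega_n^c)\le e^{-Km/8}+\sum_{k>b}(e/K)^k.$$
Given $M>0$, we can choose $K$ so that this is at most $e^{-Mb}$.

Let $\beta_n=\beta(n/(Km))$. Splitting $[0,Y_{i,k}^\circ]$ into intervals of length at most 1 shows that, on $\Omega_n$,
$$|\alpha_jY_{i,k}-Y^\circ_{i,k}|\le\beta_n(1+Y_{i,k}^\circ),\qquad b<k\le m.$$
For $p=1,2$ we have $\|Y^\circ_{\cdot,k}\|_p\ge k^{1/p}H_k^\circ$. It follows that
$$
\|\alpha_jY_{\cdot,k}-Y^\circ_{\cdot,k}\|_p\le(K+1)\beta_n\|Y^\circ_{\cdot,k}\|_p .
$$
By (4.1), $|T_k-T_k^\circ|\le\gamma(k+|T_k^\circ|)$, where $\gamma=5(K+1)\beta_n\to0$.

Define $b_\pm$ by $b_\pm^2=b^2\pm4\gamma(b^2+m)$. On $\Omega_n$ and for $b<k\le m$, the inequality $|T_k^\circ|\ge b_+^2/2$ implies $|T_k|\ge b^2/2$, which in turn implies $|T_k^\circ|\ge b_-^2/2$. Both $N_n^{(j)}$ and $\tau(b_+)$ exceed $b$. Hence, for every $j$,
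$$
P(\tau(b_+)\le m)-e^{-Mb}\le p_j(m)\le P(\tau(b_-)\le m)+e^{-Mb}.
$$

In part (a), $\gamma\to0$ and $m=O(b)$, so $b_\pm\sim b$. Under (R2), $\gamma=o(b^{-2})$. This gives $b_\pm=b+o(1)$ in part (b), and $b_\pm\sim b$ in parts (c) and (d). In each case the results of Section B.3 apply with $b_\pm$ and give the stated asymptotics. The term $e^{-Mb}$ is negligible if we take $M>J(\kappa)$ in (a) and $M=2$ otherwise. $\square$

## Appendix C. Proofs of Theorems 2, 5 and 6

We use the following consequence of Proposition 1(a). If (D) holds and a random $k$ satisfies $k/\log d\to\infty$ and $k/n\to0$ in probability, then it is uniformly consistent. Indeed, a diagonal argument gives deterministic $k_n\gg\log d$ and $m_n=o(n)$ such that $P(k_n\le k\le m_n)\to1$.

*Proof of Theorem 2.* (a) For every $\kappa>1$ we have $J(\kappa)>1$. By Theorem 4(a) and (4.2),
$$
P(N_n\le\kappa b)\le d\,e^{-(1+o(1))bJ(\kappa)}\to0 .
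$$
Hence $N_n/b\to\infty$, and so $N_n/\log d\to\infty$, in probability. The observation above now applies.

Under (R2), Theorem 4(d) gives $N_n\le N_n^{(1)}=O_P(\lambda_n)$, because $\pi(v)\to1$ as $v\to\infty$. Thus $N_n/n\to0$ in probability.

(b) Along a subsequence, $\log d\ge cb$ for some $c>1$. Choose $\kappa$ with $J(\kappa)<c$. Taking one coordinate from each pair and using Theorem 4(a),
$$
P(N_n>\kappa b)\le\exp\Big\{-\frac d2\,e^{-(1+o(1))bJ(\kappa)}\Big\}\to0 .
$$
So $b<N_n\le\kappa b\le\kappa\log d$ with probability tending to one along this subsequence. Apply Proposition 1(b) with $k_n=b$ and $m_n=\kappa b$. $\square$

*Proof of Theorem 5.* By independence, $P(N_n>m)=\prod_j(1-p_j(m))$. This tends to 1 if $\sum_jp_j(m)\to0$, and to 0 if $\sum_jp_j(m)\to\infty$. If the sum has a finite limit $\mu$ and its terms tend to zero uniformly, the product tends to $e^{-\mu}$.

(i) Take $m=\lfloor vb^4/(8\log d)\rfloor$ with $v>0$, and recall that $b^4=4\omega^2\lambda_n$. By Theorem 4(c),
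$$
\frac{-\log p_j(m)}{\log d}\to\min_{0\le x\le1}\Big\{\frac xc+\frac{(1-x^2)^2}v\Big\},
$$
where the limit is read as $1/v$ if $c=0$. The limit exceeds 1 for $v<g(c)$ and is less than 1 for $v>g(c)$. This proves the asymptotics of $N_n$.

For $c>0$, we have $g(c)=1$ exactly when $2x-x^3\le1/c$ on $(0,c)$. The maximum of $2x-x^3$ on $[0,1]$ is $\sqrt{32/27}$, attained at $\sqrt{2/3}<\sqrt{27/32}$. This gives the last assertion.

(ii)–(iv) Here $s_n=o(b)$. For $m=\lfloor tb^2\rfloor$ with $b^{-1}\ll t\ll b$, Theorem 4(b) gives
$$
\sum_jp_j(m)=t\exp\Big\{s_n+\tfrac12(t-t^{-1})+o(t+t^{-1})\Big\}.
$$
A fixed $t$ yields (iii). For (ii) take $t=2(1\pm\delta)|s_n|$, and for (iv) take $t=(1\pm\delta)/(2s_n)$, with $\delta\in(0,1)$. In both cases the sum tends to $\infty$ with the plus sign and to 0 with the minus sign.

(v) By Theorem 4(a), $\sum_jp_j(\lfloor\kappa b\rfloor)$ tends to 0 if $J(\kappa)>c$, and to $\infty$ if $J(\kappa)<c$. Together with $N_n>b$, this proves the claim. $\square$

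*Proof of Theorem 6.* Apply Markov's inequality to the number of margins that have rejected by time $m$, and to the number that have not. Whatever the dependence between the margins,
$$
P(N_n^{[q]}\le m)\le\frac{\max_jp_j(m)}q,\qquad P(N_n^{[q]}>m)\le\frac{\max_j(1-p_j(m))}{1-q}.
$$
Since $\pi(0+)=0$ and $\pi(\infty)=1$, Theorem 4(d) gives both tightness assertions.

If $\log d=o(\lambda_n)$, the observation at the start of this appendix gives uniform consistency.

Otherwise, $\lambda_n=O(\log d)$ along a subsequence. Choose $K$ such that $N_n^{[q]}\in[\lambda_n/K,K\lambda_n]$ with probability at least $1/2$ for large $n$. In a paired model, Proposition 1(b) then shows that $\Delta_n(N_n^{[q]})$ does not tend to zero in probability. $\square$
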